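\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ps}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\tc}{\theta^\circ}
\newcommand{\kl}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\cut}{cut}

\title{Nearly Optimal Density Estimation in Arbitrary Exponential Families with One Convex Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the density of a subpopulation is fitted in an exponential family learned from other subpopulations, the regularity conditions of likelihood theory are hard to guarantee. Without them maximum likelihood can fail, and the established general remedies require a nonconvex search. We show that it suffices to replace the average of the sufficient statistic by a weighted average. For every $K$-dimensional exponential family and $N$ independent observations from any density, the resulting fit has expected squared Hellinger error at most a universal constant times the sum of the Kullback--Leibler approximation error and $K(\log^*N)^2/N$, where $\log^*$ is the iterated logarithm. The second term is optimal in the worst case up to the factor $(\log^*N)^2$. No moment, smoothness, boundedness or conditioning assumption is made. The weights depend only on the observed statistics and take polynomial time to compute for rational data. The whole fit over a box of parameters then takes polynomial time whenever the normalizing constant does. For a fixed family with finite fourth moments, the estimate equals the maximum likelihood estimate with probability tending to one. We also obtain an oracle inequality for selecting the number of components in a learned family.
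\end{abstract}

\section{Introduction}

Exponential families are popular in density estimation largely because they are easy to fit. One averages the sufficient statistic and solves a convex problem. This is especially attractive when many related subpopulations are observed, since the family can then be learned once and fitted to each new sample. Building on the functional analysis of densities (Kneip and Utikal 2001; Petersen and M\"uller 2016; Hron et al.\ 2016), Qiu, Dai and Zhu (2020) took the sufficient statistics to be the leading $K$ principal components of the training log-densities. They showed that fitting $N$ new observations contributes an error of order $K/N$. Their result requires densities bounded away from zero and infinity, smooth eigenfunctions, and a growth condition that ties $K$ and $N$ to the roughness of the eigenfunctions. Since the analyst does not choose a learned family, it is natural to ask whether a convex fit can achieve this accuracy whatever family the training step returns.

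Most guarantees for the maximum likelihood estimate (MLE) depend on the family. They involve a comparison of norms on the span of the statistics (Barron and Sheu 1991), moment and local curvature conditions (Portnoy 1988; Spokoiny 2012), or self-concordance (Ostrovskii and Bach 2021). Some condition is needed, as an example with $K=3$ in Section~\ref{ssec:mle} shows. Bounds for minimum complexity and Bayesian estimates (Barron and Cover 1991; Zhang 2006) depend on the code length or prior mass assigned near the target, which is not controlled by $K$ and $N$ alone.

Guarantees for all families are available if convexity is given up. Minimum distance estimates attain $L^1$ error of order $(K/N)^{1/2}$ (Devroye and Lugosi 2001). The closest earlier result is for the $\rho$-estimators of Baraud, Birg\'e and Sart (2017) and Baraud and Birg\'e (2018). Their squared Hellinger risk in any exponential family is at most of order $(K/N)\{1+\log(N/K)\}$ for $N\ge K$. Compton and Li (2026) developed minimum distance methods for Hellinger loss, and Compton et al.\ (2026) removed the logarithm for mixtures of known densities. For a general exponential family, minimum distance and $\rho$-estimates are defined by nonconvex min--max problems, and we know of no algorithm for them that is polynomial in $K$.

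Our proposal keeps the likelihood fit and changes only its input. We construct weights $W_1,\dots,W_N\in[0,1]$ from the observed values of the sufficient statistic, and pass the weighted average to the usual convex program. For every family $\{p_\theta\}$ of dimension $K$ and an i.i.d.\ sample from any density $p$, the fit satisfies
\begin{equation}\label{eq:intro}
E H^2(p,p_{\hat\theta})\le C\left\{\inf_\theta\kl{p}{p_\theta}+\frac{K(\log^*N)^2}{N}\right\}
\end{equation}
with a universal constant $C$. Here $H$ is the Hellinger distance, $D$ is the Kullback--Leibler (KL) divergence, and $\log^*N\le5$ for $N\le2^{65536}$. For rational data the weights take polynomial time, so nearly optimal estimation reduces to a single likelihood fit. In a correctly specified family, \eqref{eq:intro} also improves the order of the bound for $\rho$-estimators once $\log(N/K)$ is large compared with $(\log^*N)^2$.

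To see the idea, note that the MLE can be misled when it inflates the density at a few observations at the expense of the rest. A density chosen without looking at an observation is unlikely to be much larger than $p$ at that observation. If the statistic of an observation is a small combination of the statistics in another batch, then its fitted log-density is nearly determined by the fitted values in that batch, and little room for inflation remains. We therefore screen each batch against the preceding one. Giving the preceding batch a relative weight $\lambda$ costs only about $K\log(1/\lambda)$. The batch weights can thus fall as fast as a tower of exponentials grows, and about $\log^*N$ batches suffice. The first batch has no predecessor and must control itself. For this we cap its leverages slightly above $1/4$ and exploit the fact that a rank is an integer.

Several ingredients have earlier sources. Downweighting by leverage is classical in robust regression (Krasker and Welsch 1982). The reweighting scheme that caps leverages, and the exchangeability bound for the leverage of a new point, are from Cohen et al.\ (2015). The related transformation of Forster (2002) was used by Diakonikolas, Kane and Tzamos (2021) to free the sample size for learning noisy halfspaces from the bit length of the data. Recursions of depth $\log^*$ occur in private learning (Beimel, Nissim and Stemmer 2013). Our use of exponential moments of likelihood ratios follows Barron and Cover (1991) and Zhang (2006). To our knowledge, the weighting by batches, the rank argument and the bound \eqref{eq:intro} are new.

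The result has limitations. We do not know whether a convex fit of this form can avoid the factor $(\log^*N)^2$. The approximation error in \eqref{eq:intro} is measured in KL divergence, whereas $\rho$-estimators pay only the smaller Hellinger error. The constants and the degree of the running time are not optimized, and we make no claim about numerical performance in very small samples.

Section~\ref{sec:method} describes the model and the estimate. Section~\ref{sec:theory} states the theoretical results, and the Appendices contain the proofs.

\section{Models and Methods}\label{sec:method}

\subsection{Data Setup and Goals}

Let $X_1,\dots,X_N$ be i.i.d.\ with density $p$ with respect to a $\sigma$-finite measure $\nu$ on a measurable space $\mathcal T$. Let $\mu:\mathcal T\to\R$ and $\vphi:\mathcal T\to\R^K$ be measurable, with $K\ge1$, and define
\begin{equation}\label{eq:family}
p_\theta=\exp\{\mu+\theta^T\vphi-B(\theta)\},\qquad B(\theta)=\log\int e^{\mu+\theta^T\vphi}\,d\nu,
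\end{equation}
for $\theta$ in the set $\Theta=\{\theta:B(\theta)<\infty\}$, assumed nonempty. In repeated density estimation, $\mu$ and $\vphi$ are the mean and the eigenfunctions estimated from the training subpopulations, and we condition on the training data. We write
\[
H^2(p,q)=1-\int\sqrt{pq}\,d\nu,\qquad \kl pq=\int p\log(p/q)\,d\nu .
\]
The goal is to estimate $p$ by one convex fit, with a risk that depends on the family only through $K$ and the approximation error.

Let $t_0=1$, $t_{k+1}=2^{t_k}$ and $\log^*N=\min\{k:t_k\ge N\}$, where $N\ge2$. Put
\[
d=K+1,\qquad u(x)=(1,\vphi(x)^T)^T\in\R^d,\qquad J=1+\log^*N,\qquad \eps=(20N)^{-3}.
\]
We assume $N\ge5Jd$. Otherwise any member of the family satisfies \eqref{eq:intro}, because $H^2\le1$.

\subsection{Proposed Weighted Estimation}

For a positive semidefinite matrix $G$ with pseudoinverse $G^+$, let $\lev_G(v)=v^TG^+v$ if $v$ lies in the range of $G$, and $\lev_G(v)=\infty$ otherwise. This quantity is nonincreasing in $G$. The \emph{hat matrix} of vectors $v_1,\dots,v_m$ has entries $v_j^T(\sum_lv_lv_l^T)^+v_k$. It is the orthogonal projection onto $\{(v_j^T\delta)_{j\le m}:\delta\in\R^d\}$. Its diagonal entries, the \emph{leverages}, sum to at most $d$.

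Split the sample into $J$ fixed batches whose sizes $m_1,\dots,m_J$ differ by at most one. Each size is at least $5d$.

\subsubsection{Balancing the First Batch}\label{sssec:balance}

Let $u_1,\dots,u_m$ be the values of $u$ in the first batch. We seek $w_1,\dots,w_m\in[0,1]$ for which the hat matrix $\Pi$ of $w_1u_1,\dots,w_mu_m$ has the following properties.
\begin{enumerate}[label=(W\arabic*)]
\item $\Pi_{jj}\le1/4+2\eps$ for all $j$.
\item $\Pi_{jj}\ge1/4+\eps$ whenever $0<w_j<1$.
\item At most $4d$ of the weights are smaller than one.
\end{enumerate}
Take an integer $\kappa\ge2$ such that $\|u_j\|\le\kappa$ for all $j$, and all nonzero eigenvalues of all matrices $\sum_{j\in S}u_ju_j^T$ are at least $\kappa^{-2}$. Any measurable choice will do, and for rational data one can be read off from the bit length. Let $\rho=\eps/(N\kappa^2)$ and $\gamma=\rho^{m+1}$. Start with all weights equal to one. As long as some index has
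\begin{equation}\label{eq:ridge}
r_j:=w_j^2u_j^T\Big(\gamma^2I+\sum_kw_k^2u_ku_k^T\Big)^{-1}u_j>\frac14+\frac{3\eps}2,
\end{equation}
multiply the first such $w_j$ by $1-\eps/4$. On termination, one of the $m+1$ intervals $(\rho^{k+1},\rho^k]$, $0\le k\le m$, contains no weight. Set to zero all weights below the first such interval.

\subsubsection{Screening the Later Batches}

Let $G_1=N\sum_iw_i^2u_iu_i^T$, summed over the first batch. For $j=2,\dots,J$ in turn, set
\[
w_i=1\{\lev_{G_{j-1}}(u(X_i))\le1\}\ \text{ for $i$ in batch $j$},\qquad G_j=\sum_{i\text{ in batch }j}w_i\,u(X_i)u(X_i)^T .
\]
Observation $i$ in batch $j$ receives weight $\omega_jw_i$, where
\begin{equation}\label{eq:omega}
\omega_1=N^{-3},\qquad \omega_j=1/t_{J-j}\quad(2\le j\le J).
\end{equation}
Thus $\omega_J=1$, $\omega_{J-1}=1/2$ and so on, and $\Omega=\sum_j\omega_j$ lies in $[1,2]$.

Repeat the whole construction for each of the $J$ cyclic orderings of the batches. Let $W_i$ be the sum of the $J$ weights received by observation $i$, divided by $\Omega$. Then $0\le W_i\le1$, and $\sum_iW_i>0$ by (W3).

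\subsubsection{Fitting Densities with the Weighted Statistic}

Define
\begin{equation}\label{eq:stat}
\bar\vphi_W=\frac{\sum_iW_i\vphi(X_i)}{\sum_iW_i},\qquad L(\theta)=\theta^T\bar\vphi_W-B(\theta).
\end{equation}
Given a fixed penalty $g:\Theta\to[0,\infty]$, the proposed estimate is $p_{\hat\theta}$, where $\hat\theta$ is any measurable choice satisfying
\begin{equation}\label{eq:fit}
L(\hat\theta)-g(\hat\theta)\ge\sup_{\theta\in\Theta}\{L(\theta)-g(\theta)\}-1/N .
\end{equation}
The default $g=0$ gives the weighted MLE. A quadratic $g$ built from the training scores gives a maximum \emph{a posteriori} (MAP) estimate of the kind proposed by Qiu, Dai and Zhu (2020). Infinite values of $g$ impose constraints. The problem is convex whenever $g$ is.

\section{Theoretical Results}\label{sec:theory}

Throughout, $C$ denotes a universal constant that may change between occurrences.

\subsection{Main Results}

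The main result is an inequality that holds simultaneously over the entire family.

\begin{thm}\label{thm:main}
For every family \eqref{eq:family}, every density $p$, every $N\ge5Jd$ and every $\tc\in\Theta$,
\[
E\sup_{\theta\in\Theta}\left\{\frac N2H^2(p,p_\theta)+\sum_{i=1}^NW_i\log\frac{p_\theta(X_i)}{p_{\tc}(X_i)}\right\}\le C\left\{N\kl p{p_{\tc}}+K(\log^*N)^2\right\}.
\]
\end{thm}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{corollary}\label{cor:risk}
In the setting of Theorem~\ref{thm:main}, suppose the infimum below is finite. Then the supremum in \eqref{eq:fit} is almost surely finite, and
\[
EH^2(p,p_{\hat\theta})\le C\left[\inf_{\theta\in\Theta}\{\kl p{p_\theta}+g(\theta)\}+\frac{K(\log^*N)^2}N\right].
\]
\end{corollary}
\begin{proof}
The sum in Theorem~\ref{thm:main} equals $(\sum_iW_i)\{L(\theta)-L(\tc)\}$, which gives finiteness. At $\theta=\hat\theta$ it is at least $-Ng(\tc)-1$. Take the infimum over $\tc$.
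\end{proof}

For $g=0$ this is \eqref{eq:intro}. The distributions on $K+1$ points already have minimax squared Hellinger risk of order $K/N$ for $N\ge K$, so at most the factor $(\log^*N)^2$ can be saved. The statistic $\vphi(X_1)$ need not be integrable, $\Theta$ need not be open, and an exact maximizer need not exist. The weights do not involve $\mu$, $\nu$ or $B$, so the same vector $\bar\vphi_W$ serves for every baseline measure.

\subsection{Computation}

\begin{ps}\label{ps:comp}
The procedure of Section~\ref{sssec:balance} terminates, and its output satisfies (W1)--(W3). If the entries of $\vphi(X_1),\dots,\vphi(X_N)$ are rational with at most $b$ bits, then $\bar\vphi_W$ can be computed exactly in time polynomial in $N$ and $b$.

Suppose in addition that $B$ is finite on $\R^K$ and can be evaluated at rational points to any prescribed number of bits in polynomial time. Let $g$ be zero on $[-R,R]^K$ and infinite elsewhere, for an integer $R\ge2$. Then a solution of \eqref{eq:fit} can be found in time polynomial in $N$, $b$, $\log R$ and the size of the description of the family.
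\end{ps}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

Examples include log-linear models on explicitly listed finite sets and discrete graphical models of bounded treewidth. Neither $b$ nor $R$ enters the term $K(\log^*N)^2/N$.

\subsection{Selecting $K$ for Repeated Densities}

Suppose a training step returns exponential families $\hat{\mathcal P}_1,\dots,\hat{\mathcal P}_{\bar K}$, where $\hat{\mathcal P}_K$ has $K$ statistics. Fit $q_K\in\hat{\mathcal P}_K$ to the first half of the new sample by \eqref{eq:fit} with $g=0$, taking any member when the fit is undefined. Put
\[
T(K,K')=\sum_i\frac{\sqrt{q_{K'}(X_i)}-\sqrt{q_K(X_i)}}{\sqrt{q_{K'}(X_i)}+\sqrt{q_K(X_i)}},\qquad
\Upsilon(K)=\max_{K'}\{T(K,K')-40K'\}+40K,
\]
where the sum is over the second half. Let $\hat K$ minimize $\Upsilon$. This is the selection rule of Baraud and Birg\'e (2018), which is inexpensive for a finite list.

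\begin{corollary}\label{cor:select}
Suppose that, conditionally on the training data and on a possibly random density $p$, the $N\ge4$ new observations are i.i.d.\ from $p$. With the expectation taken under this conditional law,
\[
EH^2(p,q_{\hat K})\le C\min_{K\le\bar K}\left\{\inf_{q\in\hat{\mathcal P}_K}\kl pq+\frac{K(\log^*N)^2}N\right\}.
\]
If $1/M\le p\le M$ and $\tilde q$ is the density proportional to $\max(q_{\hat K},1/M)$, then the same bound holds for $E\kl p{\tilde q}$ with $CM^2$ in place of $C$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The fitting step therefore needs no assumption on the eigenfunctions, the eigenvalues, the pre-smoother or the training sample sizes. Such assumptions matter only for bounding the approximation error of the learned families, which we do not study.

\subsection{Comparison with the Unweighted MLE}\label{ssec:mle}

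The weights are inactive in regular problems, but they cannot be omitted in general.

\begin{ps}\label{ps:mle}
(i) Fix $p$ and $\vphi$ with $E\|\vphi(X_1)\|^4<\infty$. Then $W_1=\dots=W_N=1$ with probability $1-O\{(\log^*N)^2/N\}$.

(ii) For every $N$ there is a family with $K=3$ on a finite set, and a member $p$ of it, for which the following has probability at least $1/8$: every $\theta$ whose unweighted log-likelihood is within one of the supremum has $H^2(p,p_\theta)>10^{-3}$.
\end{ps}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

In case (i), the maximizer of $L$ coincides with the MLE with probability tending to one, and inherits its limit distribution and efficiency whenever these hold.

\appendix

\section{Notation and Auxiliary Results}

Fix $\tc$. We may assume $D:=\kl p{p_{\tc}}<\infty$. Let $X$ be a new observation from $p$, and write $H_\theta=H(p,p_\theta)$, $\ell_\theta=\log(p_\theta/p)$ and $\ell^\circ=\ell_{\tc}$. Then
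\[
Ee^{\ell_\theta(X)}\le1,\qquad Ee^{\ell_\theta(X)/2}=1-H_\theta^2,\qquad E\ell^\circ(X)=-D .
\]
Also $\ell_\theta-\ell^\circ=u^T\delta_\theta$, where $\delta_\theta=(B(\tc)-B(\theta),\,\theta-\tc)\in\R^d$. Every expression maximized over $\theta$ below is a continuous function of $(\delta_\theta,H_\theta)$. We may therefore replace $\Theta$ by a countable subset containing $\tc$, so all suprema are measurable.

Let $h(y)=\log\cosh(y/2)$. This function is even, convex and $1/2$-Lipschitz, and $h(y)/y^2$ is nonincreasing in $|y|$. It satisfies
\begin{gather}
|y|/2-\log2\le h(y)\le y^2/8,\qquad h(y_1+\dots+y_k)\le k\{h(y_1)+\dots+h(y_k)\},\label{eq:h1}\\
y/2+h(y)=\log\{(1+e^y)/2\}\le(e^y-1)/2.\label{eq:h2}
\end{gather}

We use two published inequalities. The first is the geometric Brascamp--Lieb inequality (Ball 1989). If $e_j\in\R^r$ are unit vectors, $c_j>0$ and $\sum_jc_je_je_j^T=I$, then for nonnegative integrable $f_j$,
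\begin{equation}\label{eq:bl}
\int_{\R^r}\prod_jf_j(e_j^Tz)^{c_j}\,dz\le\prod_j\Big(\int_\R f_j\Big)^{c_j}.
\end{equation}
The second combines symmetrization and contraction (Ledoux and Talagrand 1991). If $V_i$ are bounded i.i.d.\ vectors, $\mathcal E$ is a bounded set, $f$ is $c$-Lipschitz and $s_i$ are independent random signs, then
\begin{equation}\label{eq:sc}
E\sup_{z\in\mathcal E}\sum_i\{f(V_i^Tz)-Ef(V_i^Tz)\}\le2c\,E\sup_{z\in\mathcal E}\sum_is_iV_i^Tz .
\end{equation}

\section{Analysis of the First Batch}

Let $X_1,\dots,X_m$ be the first batch, $u_j=u(X_j)$ and $v_j=w_ju_j$. We use only (W1)--(W3). Call $j$ \emph{fractional} if $0<w_j<1$, and put $\eta=\eps/(20N^2)$.

For an orthogonal projection $Q$ and an index set $U$, let $\cut_Q(U)=\sum_{j\in U,\,k\notin U}Q_{jk}^2$. This equals $\sum\lambda(1-\lambda)$, summed over the eigenvalues $\lambda\in[0,1]$ of the principal submatrix $Q_U$. Hence
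\begin{equation}\label{eq:integer}
\operatorname{dist}(\tr Q_U,\mathbb Z)\le2\cut_Q(U).
\end{equation}

Fix $i$. Call a vector $(w'_j)_{j\ne i}\in[0,1]^{m-1}$ \emph{anchored} if the hat matrix $Q$ of $(w_j'u_j)_{j\ne i}$ has $\cut_Q(U)>\eta$ for every nonempty set $U$ of its fractional indices. This notion does not involve $X_i$. Call $i$ \emph{critical} if the actual weights $(w_j)_{j\ne i}$ are not anchored. We first show that the critical observations cannot dominate any linear statistic.

\begin{lem}\label{lem:critical}
For every $\delta\in\R^d$, $\ \sum_{i\text{ critical}}|v_i^T\delta|\le\frac13\sum_j|v_j^T\delta|$.
\end{lem}

\begin{proof}
Fix any $i$, and let $Q$ be the hat matrix of $(v_j)_{j\ne i}$. Since $\Pi_{ii}<1$, the vector $v_i$ lies in the span of the others. Set $a_j=v_j^T(\sum_{k\ne i}v_kv_k^T)^+v_i$ for $j\ne i$. The Sherman--Morrison formula gives, for $j,k\ne i$,
\begin{equation}\label{eq:sm}
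v_i=\sum_{j\ne i}a_jv_j,\quad \Pi_{ii}=\frac{\|a\|^2}{1+\|a\|^2},\quad \Pi_{ik}=\frac{a_k}{1+\|a\|^2},\quad \Pi_{jk}=Q_{jk}-a_j\Pi_{ik}.
\end{equation}
By (W1), $\|a\|\le2/3$.

Now let $i$ be critical, and let $U\not\ni i$ be a nonempty set of fractional indices with $\cut_Q(U)\le\eta$. Put $s=\sum_{j\in U}a_j^2/(1+\|a\|^2)$, so that $s=\tr Q_U-\tr\Pi_U$. By (W1) and (W2), $\tr\Pi_U-|U|/4$ lies in $[\eps,2(N-1)\eps]$. By \eqref{eq:integer}, $\tr Q_U$ is within $2\eta<\eps$ of an integer $r$. Since $s\ge0$, it follows that $r-|U|/4>0$. This number is a multiple of $1/4$, so it is at least $1/4$. Therefore $s\ge1/4-(2N-1)\eps$, and
\[
\sum_{k\notin U\cup\{i\}}\frac{a_k^2}{1+\|a\|^2}=\Pi_{ii}-s\le3N\eps=:\sigma^2 .
\]
For $k\notin U\cup\{i\}$ and $j\in U$, \eqref{eq:sm} now yields
\begin{equation}\label{eq:cross}
|\Pi_{ik}|\le\sigma,\qquad|\Pi_{jk}|\le\sqrt\eta+\tfrac23|\Pi_{ik}|\le2\sigma .
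\end{equation}

We claim that, for each $j$, at most one critical $i$ has $|\Pi_{ij}|>2\sigma$. Suppose $i\ne i'$ both do, with sets $U$ and $U'$. By \eqref{eq:cross}, first $j\in U\cup\{i\}$ and then $i'\in U$. Likewise $i\in U'$. Let $k\notin U\cup U'$. Then \eqref{eq:cross} gives
\[
|\Pi_{i'k}|\le\sqrt\eta+\tfrac23|\Pi_{ik}|,\qquad|\Pi_{ik}|\le\sqrt\eta+\tfrac23|\Pi_{i'k}|,
\]
so both are at most $3\sqrt\eta$. Applying \eqref{eq:cross} again, $|\Pi_{lk}|\le3\sqrt\eta$ for every $l\in U\cup U'$. Thus $\cut_\Pi(U\cup U')\le9N^2\eta<\eps/2$. However, all indices in $U\cup U'$ are fractional, so $\tr\Pi_{U\cup U'}$ exceeds a multiple of $1/4$ by an amount in $[\eps,2N\eps]$. Its distance to $\mathbb Z$ is then at least $\eps$, which contradicts \eqref{eq:integer}.

All entries of $\Pi$ are at most $1/4+2\eps$ in absolute value. The claim therefore gives, for every $j$,
\[
\sum_{i\text{ critical}}|\Pi_{ij}|\le1/4+2\eps+2N\sigma\le1/3 .
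\]
The lemma follows from $v_i^T\delta=\sum_j\Pi_{ij}v_j^T\delta$.
\end{proof}

Next we show that, when $i$ is not critical, the rounded weights of the other observations reveal little about $X_i$. Rounding means keeping zeros and raising each positive coordinate to the nearest power of $1/2$ that is at least as large. Let $\mathcal W_i$ be the set of rounded anchored vectors. It is determined by $(X_j)_{j\ne i}$. Membership of a given vector is a semialgebraic, hence measurable, condition on $(u_j)_{j\ne i}$.

\begin{lem}\label{lem:count}
$\log|\mathcal W_i|\le CN\log N$.
\end{lem}

\begin{proof}
Let $w'$ and $w''$ be anchored, with the same zero, unit and fractional indices. Write $(w_j'')^2=(w_j')^2e^{\tau z_j}$, where $z$ vanishes off the fractional indices and $\|z\|_\infty=1$, and suppose $\tau\ge1$. Let $Q(t)$ be the hat matrix of $(w_j'e^{tz_j/2}u_j)_{j\ne i}$, and let $Z=\operatorname{diag}(z)$. Differentiation gives $\dot Q=(ZQ+QZ)/2-QZQ$. Hence $|\dot Q_{jk}|\le2$ and
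\begin{equation}\label{eq:mono}
\frac d{dt}\sum_jz_jQ_{jj}(t)=\sum_{j<k}Q_{jk}(t)^2(z_j-z_k)^2\ge0 .
\end{equation}
Some $z_j$ equals $1$ or $-1$. Between that value and $0$ there is an open interval of length at least $1/N$ containing no coordinate of $z$. The indices beyond this interval form a nonempty fractional set $U$. Since $w'$ is anchored, some $j\in U$ and $k\notin U$ have $|Q_{jk}(0)|\ge\sqrt\eta/N$. Then $|Q_{jk}(t)|\ge\sqrt\eta/(2N)$ for $0\le t\le\sqrt\eta/(4N)$. The integral of \eqref{eq:mono} over $[0,\tau]$ is thus at least $\eta^{3/2}/(16N^5)$. Consequently some leverage differs between $w'$ and $w''$ by at least $\zeta:=\eta^{3/2}/(16N^6)$.

Classify anchored vectors by their pattern of zero, unit and fractional indices, and by the integers $\lfloor Q_{jj}/\zeta\rfloor$. There are at most $\{3(1+1/\zeta)\}^N$ classes. Within a class, each coordinate varies by a factor of at most $e^{1/2}<2$, so a class has at most $2^N$ roundings. Finally, $\log(1/\zeta)\le C\log N$.
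\end{proof}

\begin{lem}\label{lem:first}
$E\sup_\theta\big\{\sum_jv_j^T\delta_\theta+\frac14\sum_j|v_j^T\delta_\theta|\big\}\le CN^3+2ND$.
\end{lem}

\begin{proof}
Fix $i$. For $\bar w\in\mathcal W_i$ and $z\in\mathbb Z^{m-1}$, let $\theta(\bar w,z)$ be the first $\theta$ in a fixed enumeration such that $\lfloor\bar w_ju_j^T\delta_\theta\rfloor=z_j$ for all $j\ne i$, if there is one. These parameters do not depend on $X_i$. Summing over the pairs for which they exist, define
\[
S_i=\sum_{\bar w,z}\frac{\exp\{\ell_{\theta(\bar w,z)}(X_i)\}}{|\mathcal W_i|\prod_{j\ne i}3(1+|z_j|)^2}.
\]
Since $\sum_{k\in\mathbb Z}(1+|k|)^{-2}<3$, we have $ES_i\le1$.

Take any $\theta$, and write $y_j=v_j^T\delta_\theta$ and $t=\sum_j|y_j|$. Suppose $i$ is not critical. Then the rounding $\bar w$ of $(w_j)_{j\ne i}$ belongs to $\mathcal W_i$. Let $z_j=\lfloor\bar w_ju_j^T\delta_\theta\rfloor$ and $\theta'=\theta(\bar w,z)$. For $j\ne i$ we have $|z_j|\le2t+1$ and $|v_j^T(\delta_\theta-\delta_{\theta'})|\le1$. By \eqref{eq:sm}, $|v_i^T(\delta_\theta-\delta_{\theta'})|\le\sqrt N$. Thus $y_i\le\sqrt N+w_i\{\ell_{\theta'}(X_i)-\ell^\circ(X_i)\}$. Bounding $\ell_{\theta'}(X_i)$ through its term in $S_i$ gives
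\[
y_i^+\le CN\log N+2N\log(2+2t)+\log^+S_i+\{\ell^\circ(X_i)\}^- .
\]
The critical indices contribute at most $t/3$ to $\sum_iy_i^+$, by Lemma~\ref{lem:critical}. Since $\sum_iy_i=2\sum_iy_i^+-t$,
\[
\sum_iy_i+\frac t4\le-\frac t{12}+4N^2\log(2+2t)+CN^2\log N+2\sum_i\big[\log^+S_i+\{\ell^\circ(X_i)\}^-\big].
\]
The first two terms on the right sum to at most $CN^2\log N$ for every $t\ge0$. The other terms do not involve $\theta$. Finally, $E\log^+S_i\le1$ and $E(\ell^\circ)^-=D+E(\ell^\circ)^+\le D+1$.
\end{proof}

The last lemma of this appendix shows that the balanced batch screens out few new observations. It uses the random sampling technique of Clarkson and Shor (1989).

\begin{lem}\label{lem:cover}
$E\min\{\lev_{G_1}(u(X)),1\}\le Cd/m$.
\end{lem}

\begin{proof}
For $S\subset\{1,\dots,m\}$, let $b(S)\subset S$ index a basis of the span of $(u_j)_{j\in S}$ with the largest Gram determinant. Break ties by a fixed ordering of subsets. Put
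\[
\mathcal R(S)=\Big\{\sum_{j\in b(S)}c_ju_j:|c_j|\le1\Big\}.
\]
By Cramer's rule, $u_j\in\mathcal R(S)$ for $j\in S$. Moreover, $b(T)\subset S\subset T$ implies $b(S)=b(T)$. Let $\pi(S)$ be the conditional probability, given the batch, that $u(X)\notin\mathcal R(S)$. Let $n(S)$ count the indices $j\notin S$ with $u_j\notin\mathcal R(S)$.

Draw $S$ uniformly, independently of the data. Given $S$ and $(X_j)_{j\in S}$, the count $n(S)$ is binomial with parameters $m-|S|$ and $\pi(S)$. Hence
\[
E\big[2^{-n(S)}e^{(m-|S|)\pi(S)/2}\big]\le1 .
\]
Let $T=\{j:w_j=1\}$. Given the data, the event that $b(T)\subset S\subset T$ and $m-|S|\ge(m-d)/2$ has probability at least $2^{-5d-1}$, by (W3). On this event $\pi(S)=\pi(T)$ and $n(S)\le4d$. As $m\ge5d$, we obtain $Ee^{m\pi(T)/5}\le2^{9d+1}$, and so $E\pi(T)\le Cd/m$. If $u(X)\in\mathcal R(T)$, then $\lev_{G_1}(u(X))\le d/N$, because $G_1\succeq N\sum_{j\in b(T)}u_ju_j^T$.
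\end{proof}

\section{Analysis of the Later Batches}

\begin{lem}\label{lem:layer}
Let $v_1,\dots,v_k\in\R^d$ be fixed. Put $G=\sum_jv_jv_j^T$, $\Phi(z)=\sum_jh(v_j^Tz)$, $A=\{x:\lev_G(u(x))\le1\}$ and $\alpha=E\min\{\lev_G(u(X)),1\}$. Let $Y_1,\dots,Y_m$ be i.i.d.\ from $p$, and let $V_i=1_A(Y_i)u(Y_i)$. For $0<\lambda\le1$,
\[
E\sup_\theta\Big\{\sum_iV_i^T\delta_\theta+\frac13\sum_ih(V_i^T\delta_\theta)+mH_\theta^2-\lambda\Phi(\delta_\theta)\Big\}\le C\Big\{mD+m\alpha+d\log\frac{20}\lambda\Big\}.
\]
\end{lem}

\begin{proof}
If $G=0$, then $A$ is empty and $\alpha=1$, so the claim is trivial. Otherwise all $v_j$ and $V_i$ lie in the range of $G$. We work in that space and replace $\delta_\theta$ by its projection onto it. Let $\Sigma=mEV_1V_1^T$ and $\Gamma=G+\Sigma$. Note that
\begin{equation}\label{eq:alpha}
P(X\notin A)\le\alpha,\qquad\tr(G^{-1}\Sigma)\le m\alpha,\qquad\tr(\Gamma^{-1}\Sigma)\le d .
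\end{equation}

\emph{Step 1: a fixed parameter.} Let $y_i(\theta)=1_A(Y_i)\ell_\theta(Y_i)$, so that $V_i^T\delta_\theta=y_i(\theta)-y_i(\tc)$. Define
\[
F(\theta)=\sum_i\{y_i(\theta)+h(y_i(\theta))\}+mH_\theta^2 .
\]
By \eqref{eq:h2} and \eqref{eq:alpha}, $Ee^{y_i/2+h(y_i)}\le1+\alpha/2$ and $Ee^{y_i/2}\le1-H_\theta^2+\alpha$. Independence and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mgf}
Ee^{F(\theta)/2}\le e^{m\alpha}.
\end{equation}

\emph{Step 2: discretization.} Partition the space into cubes $\mathcal Q$ of side one in a basis that is orthonormal for the form $z^T\Gamma z$. Differences of points in a cube lie in $\mathcal E=\{z:z^T\Gamma z\le d\}$. For each cube containing some $\delta_\theta$, choose $\theta_{\mathcal Q}$ to maximize $mEV_1^T\delta_\theta+mH_\theta^2$ to within one, subject to $\delta_\theta\in\mathcal Q$.

Let $\delta_\theta\in\mathcal Q$ and $z=\delta_\theta-\delta_{\theta_{\mathcal Q}}$. Then $V_i^T\delta_\theta=y_i(\theta_{\mathcal Q})-y_i(\tc)+V_i^Tz$. The choice of $\theta_{\mathcal Q}$ and \eqref{eq:h1} with three summands give
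\begin{equation}\label{eq:disc}
\sum_iV_i^T\delta_\theta+\frac13\sum_ih(V_i^T\delta_\theta)+mH_\theta^2\le F(\theta_{\mathcal Q})+1+R_1+R_2,
\end{equation}
where
\[
R_1=\sup_{z\in\mathcal E}\sum_i\{(V_i-EV_i)^Tz+h(V_i^Tz)\},\qquad R_2=\sum_i\{h(y_i(\tc))-y_i(\tc)\}.
\]
The supremum of the linear part of $R_1$ has mean at most $\{d\tr(\Gamma^{-1}\Sigma)\}^{1/2}\le d$. So does $\sup_{z\in\mathcal E}\sum_is_iV_i^Tz$. Also $mEh(V_1^Tz)\le z^T\Sigma z/8\le d/8$ on $\mathcal E$. Thus \eqref{eq:sc} gives $ER_1\le3d$.

For $R_2$, let $\psi(y)=e^y-1-y\ge0$. Then $E\psi(\ell^\circ)\le D$, $h\le\psi/2$ by \eqref{eq:h2}, and $y\le\psi(y)+1$. Hence
\[
-E(1_A\ell^\circ)=D+E(1_{A^c}\ell^\circ)\le2D+\alpha,
\]
and $ER_2\le m(3D+\alpha)$.

\emph{Step 3: summing over the cubes.} Let $\Phi_{\mathcal Q}=\inf_{\mathcal Q}\Phi$. By \eqref{eq:h1}, $\Phi(z)\le2\Phi_{\mathcal Q}+d/4$ for $z\in\mathcal Q$. Pass to coordinates in which $G=I$. Each cube has volume $\det(I+\Sigma)^{-1/2}\ge e^{-m\alpha/2}$, by \eqref{eq:alpha}. Therefore
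\[
\sum_{\mathcal Q}e^{-\lambda\Phi_{\mathcal Q}/2}\le e^{d/16+m\alpha/2}\int e^{-\lambda\Phi(z)/4}\,dz .
\]
Write each nonzero $v_j$ as $\sqrt{c_j}\,e_j$, with $e_j$ a unit vector. Then $\sum_jc_je_je_j^T=I$, $c_j\le1$ and $\sum_jc_j\le d$. Since $h(y)/y^2$ is nonincreasing in $|y|$, we have $h(v_j^Tz)\ge c_jh(e_j^Tz)$. By \eqref{eq:h1}, $\int_\R e^{-\lambda h/4}\le20/\lambda$. Inequality \eqref{eq:bl} now bounds the integral by $(20/\lambda)^d$. By Jensen's inequality and \eqref{eq:mgf},
\[
E\sup_{\mathcal Q}\{F(\theta_{\mathcal Q})-\lambda\Phi_{\mathcal Q}\}\le2\log\sum_{\mathcal Q}e^{m\alpha-\lambda\Phi_{\mathcal Q}/2}\le3m\alpha+\frac d8+2d\log\frac{20}\lambda .
\]
Together with \eqref{eq:disc}, this proves the lemma.
\end{proof}

For $2\le j\le J$, let $\alpha_j$ be the conditional mean of $\min\{\lev_{G_{j-1}}(u(X)),1\}$ given the first $j-1$ batches.

\begin{lem}\label{lem:alpha}
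$E\alpha_j\le CJ^2d/N$ for $2\le j\le J$.
\end{lem}

\begin{proof}
Condition on the first $j-1$ batches, and let $A=\{x:\lev_{G_{j-1}}(u(x))\le1\}$. The values of $1_Au$ at $X$ and at the observations of batch $j$ are $m_j+1$ i.i.d.\ vectors. Each therefore has expected leverage at most $d/(m_j+1)$ within this collection. When $X\in A$, its leverage is $l/(1+l)\ge\min(l,1)/2$, where $l=\lev_{G_j}(u(X))$ and $\infty/\infty=1$. The event $X\notin A$ has conditional probability at most $\alpha_j$. Thus $E\alpha_{j+1}\le E\alpha_j+2d/m_j$. Lemma~\ref{lem:cover} starts the induction, and $m_j\ge N/(2J)$.
\end{proof}

\section{Proofs of the Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one ordering of the batches. Define
\[
\Delta_j(\theta)=\sum_{i\text{ in batch }j}w_iu(X_i)^T\delta_\theta,\qquad
\Phi_j(\theta)=\sum_{i\text{ in batch }j}h(w_iu(X_i)^T\delta_\theta),
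\]
except that in $\Phi_1$ we use $\sqrt Nw_i$ in place of $w_i$, to match $G_1$. Since $h(y)\le|y|/2$, Lemma~\ref{lem:first} provides a variable $Z_1$ such that, for all $\theta$,
\begin{equation}\label{eq:z1}
\Delta_1(\theta)+\frac{\Phi_1(\theta)}{2\sqrt N}\le Z_1,\qquad EZ_1\le CN^3+2ND .
\end{equation}
Let $\lambda_2=\omega_1/(2\sqrt N)$, and $\lambda_j=\omega_{j-1}/3$ for $j\ge3$. For $j\ge2$, apply Lemma~\ref{lem:layer} conditionally on the first $j-1$ batches, and then Lemma~\ref{lem:alpha}. This provides $Z_j$ such that, for all $\theta$,
\begin{equation}\label{eq:zj}
\begin{gathered}
\Delta_j(\theta)+\tfrac13\Phi_j(\theta)+m_jH_\theta^2-\lambda_j\Phi_{j-1}(\theta)\le Z_j,\\
EZ_j\le C\{ND/J+Jd+d\log(20/\lambda_j)\}.
\end{gathered}
\end{equation}
Multiply \eqref{eq:z1} by $\omega_1$ and \eqref{eq:zj} by $\omega_j$, and add. Since all $\omega_j\le1$, every $\Phi_j$ receives a nonnegative coefficient. Dropping nonnegative terms and using $\omega_J=1$, we obtain
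\begin{equation}\label{eq:tele}
\sum_j\omega_j\Delta_j(\theta)+m_JH_\theta^2\le\sum_j\omega_jZ_j\quad\text{for all }\theta .
\end{equation}
For $j\ge3$ we have $\omega_{j-1}=2^{-1/\omega_j}$, so $\omega_j\log(20/\lambda_j)\le C$. The same holds for $j=2$, because $t_{J-1}\ge N$ implies $\omega_2\le1/\log_2N$. With $\omega_1=N^{-3}$ and $\Omega\le2$, the right side of \eqref{eq:tele} has mean at most $C(ND/J+Jd)$.

Add \eqref{eq:tele} over the $J$ cyclic orderings. Each batch comes last exactly once, so
\[
E\sup_\theta\Big\{\Omega\sum_iW_iu(X_i)^T\delta_\theta+NH_\theta^2\Big\}\le C(ND+J^2d).
\]
Divide by $\Omega\in[1,2]$, and use $d\le2K$ and $J\le2\log^*N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ps:comp}]
Since $r_j\le w_j^2\kappa^2/\gamma^2$, each weight is reduced at most $1+4\eps^{-1}\log(2\kappa/\gamma)$ times. Reducing $w_j$ multiplies $r_j$ by at least $(1-\eps/4)^2$, and does not decrease any other $r_k$. Hence every index that has been reduced satisfies $r_j\ge1/4+\eps$ from then on. As $\sum_jr_j\le d$, at most $4d$ indices are reduced. Only reduced weights can be set to zero, which proves (W3).

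Let $(\rho^{k+1},\rho^k]$ be the empty interval, and let $G$ be the sum of $w_j^2u_ju_j^T$ over the surviving indices. Its nonzero eigenvalues are at least $\rho^{2k}/\kappa^2$. The matrix inverted in \eqref{eq:ridge} exceeds $G$ by a positive definite matrix of norm at most $(1+m\kappa^2)\rho^{2k+2}\le\eps\rho^{2k}/\kappa^2$. Thus $r_j\le\Pi_{jj}\le(1+\eps)r_j$ for every surviving index. This gives (W1) and (W2).

For rational data, clear denominators. The nonzero eigenvalues of a positive semidefinite integer matrix have product at least one, and each is at most the trace. This gives an explicit $\kappa$ with $\log\kappa$ polynomial in $N$ and $b$. The number of reductions and the bit lengths of the weights are then polynomial. All other steps are rational linear algebra, and $1/\omega_j\le N^3$.

The final assertion is the ellipsoid method. It minimizes a finite convex function, given by an approximate evaluation oracle, over a rational box in time polynomial in the encoding lengths of the box and the tolerance (Gr\"otschel, Lov\'asz and Schrijver 1988, Section~4.3).
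\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
Condition also on the first half. Let $N'$ be the size of the second half, and write $H_K=H(p,q_K)$. By Baraud and Birg\'e (2018, Proposition~3), a summand $\xi\in[-1,1]$ of $T(K,K')$ satisfies
\[
E\xi\le4H_K^2-\tfrac38H_{K'}^2,\qquad E\xi^2\le3\sqrt2\,(H_K^2+H_{K'}^2).
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $Ee^{\xi/40}\le\exp\{(5H_K^2-H_{K'}^2/4)/40\}$. Fix $K$ and put
\[
Z=\max_{K'}\{T(K,K')+N'H_{K'}^2/4-40K'\}.
\]
Jensen's inequality and $\sum_{K'\ge1}e^{-K'}\le1$ give $EZ\le5N'H_K^2$. By the antisymmetry of $T$,
\[
N'H_{\hat K}^2/4-Z-40K\le\Upsilon(\hat K)\le\Upsilon(K)\le Z+40K .
\]
Hence $EH_{\hat K}^2\le40H_K^2+320K/N'$. Averaging over the first half and applying Corollary~\ref{cor:risk} proves the first assertion.

Replacing $q_{\hat K}$ by $\max(q_{\hat K},1/M)$ does not move its square root away from $\sqrt p$ at any point. The new function has integral in $[1,2]$. Normalizing it projects its square root onto the unit ball of $L^2(\nu)$. Thus $H(p,\tilde q)\le H_{\hat K}$ and $p/\tilde q\le2M^2$, so
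\[
\kl p{\tilde q}\le\int(p-\tilde q)^2/\tilde q\,d\nu\le2(1+\sqrt2M)^2H_{\hat K}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ps:mle}]
(i) Let $m=\lfloor N/J\rfloor$. Leverages are invariant under invertible linear maps. To bound them we may restrict to the span of the support of $u(X)$ and assume $Euu^T=I$. By the inequalities of Chebyshev and Markov, with probability $1-O(J/m+N/m^2)$ every batch has $\sum u(X_i)u(X_i)^T\succeq mI/2$, and $\max_i\|u(X_i)\|^2\le m/8$. On this event, every observation has $\lev_G\le1/4$ for the unweighted matrix $G$ of every batch. So \eqref{eq:ridge} never holds, no observation is screened out, and all $W_i=1$.

(ii) Let $t=16N$, $M=\lceil e^t\rceil$ and $R=\lceil4\log(4eNM)\rceil$. The sample space consists of points $a$, $b$ and $x_j,y_j$ for $j\le M$. Let $p$ give mass $1/(4NM)$ to each $x_j$ and $y_j$, and divide the rest equally between $a$ and $b$. Take $\mu=\log p$. With $f_\theta(j)=-\theta_1j^2+\theta_2j+\theta_3$, define $\vphi$ by
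\[
\theta^T\vphi(a)=0,\quad\theta^T\vphi(b)=\theta_1,\quad\theta^T\vphi(x_j)=t\{\theta_1+f_\theta(j)\},\quad\theta^T\vphi(y_j)=Rf_\theta(j).
\]
With probability $\frac14\{1-1/(2N)\}^{N-1}\ge1/8$, one observation equals some $x_j$ and all others lie in $\{a,b\}$. Work on this event. For $\theta=(1,2j,-j^2)$ we have $f_\theta(k)=-(k-j)^2$ and $B(\theta)\le1$. Its log-likelihood ratio against $p$ is thus at least $t-N=15N$.

Now suppose $H_\theta^2\le10^{-3}$. Since $p(a)=p(b)\ge1/4$, we have $|\ell_\theta|\le1/4$ at $a$ and at $b$. Hence $|B(\theta)|\le1/4$ and $\theta_1\le1/2$. The inequality $p_\theta(y_j)\le1$ then forces $f_\theta(j)\le1/4$. The log-likelihood ratio is at most $3t/4+N/4\le13N$, so it is not within one of the supremum.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Ball, K. (1989). Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376, 251--260. Springer.
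\item Baraud, Y. and L. Birg\'e (2018). Rho-estimators revisited: General theory and applications. \emph{Annals of Statistics} 46, 3767--3804.
\item Baraud, Y., L. Birg\'e, and M. Sart (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae} 207, 425--517.
\item Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory} 37, 1034--1054.
\item Barron, A. R. and C.-H. Sheu (1991). Approximation of density functions by sequences of exponential families. \emph{Annals of Statistics} 19, 1347--1369.
\item Beimel, A., K. Nissim, and U. Stemmer (2013). Private learning and sanitization: Pure vs.\ approximate differential privacy. In \emph{APPROX--RANDOM}.
\item Clarkson, K. L. and P. W. Shor (1989). Applications of random sampling in computational geometry, II. \emph{Discrete and Computational Geometry} 4, 387--421.
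\item Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford (2015). Uniform sampling for matrix approximation. In \emph{Innovations in Theoretical Computer Science}.
\item Compton, S. and J. Li (2026). Density estimation for Hellinger via minimum-distance estimators: Mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.
\item Compton, S., G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
\item Devroye, L. and G. Lugosi (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.
\item Diakonikolas, I., D. M. Kane, and C. Tzamos (2021). Forster decomposition and learning halfspaces with noise. In \emph{Advances in Neural Information Processing Systems} 34.
\item Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences} 65, 612--625.
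\item Gr\"otschel, M., L. Lov\'asz, and A. Schrijver (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\item Hron, K., A. Menafoglio, M. Templ, K. Hr\r{u}zov\'a, and P. Filzmoser (2016). Simplicial principal component analysis for density functions in Bayes spaces. \emph{Computational Statistics and Data Analysis} 94, 330--350.
\item Kneip, A. and K. J. Utikal (2001). Inference for density families using functional principal component analysis. \emph{Journal of the American Statistical Association} 96, 519--542.
\item Krasker, W. S. and R. E. Welsch (1982). Efficient bounded-influence regression estimation. \emph{Journal of the American Statistical Association} 77, 595--604.
\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\item Ostrovskii, D. M. and F. Bach (2021). Finite-sample analysis of $M$-estimators using self-concordance. \emph{Electronic Journal of Statistics} 15, 326--391.
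\item Petersen, A. and H.-G. M\"uller (2016). Functional data analysis for density functions by transformation to a Hilbert space. \emph{Annals of Statistics} 44, 183--218.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Annals of Statistics} 16, 356--366.
\item Qiu, J., X. Dai, and Z. Zhu (2020). Nonparametric estimation of repeated densities with heterogeneous sample sizes. arXiv:2012.10009.
\item Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Annals of Statistics} 40, 2877--2909.
\item Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics} 34, 2180--2210.
\end{list}

\end{document}
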